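# Self-Regulating Random Walks without Identifiers on Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walks (RWs) that carry a computation through a network can be protected against failures by forking and terminating them, so that their number stays at a target $Z_0$. Existing algorithms either count the RWs through unique identifiers or use time-outs that must be matched to the graph. We show that neither is needed. Our algorithm, AnonFork, works with indistinguishable RWs on any connected graph of unknown size, even if the edges are rewired in every round while the degrees are preserved. It never terminates the last RW. After an arbitrary history of failures, with high probability, it restores exactly $Z_0$ RWs and then stops acting. This takes $\tilde O(m^2Z_0^2)$ rounds on graphs with $m$ edges, and $\tilde O(n^2Z_0^2)$ rounds on $n$-node graphs known to be regular. We prove that the latter bound is optimal, up to logarithmic factors, for algorithms that use the same information and are equally stable. For constant $Z_0$, identifiers would not improve the worst case by more than such factors.

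## I. Introduction

In RW-based decentralized learning, a token carries a model from node to node, and each visited node updates it with local data. If the token is lost, so is the model. Egger, Bitar, Ayache, Wachter-Zeh and El Rouayheb [1] proposed to run several RWs and asked how the nodes can hold their number at a target $Z_0$ under three rules.

**Rule 1:** There is no coordinator, and information moves only along edges.

**Rule 2:** The RWs have no channel to one another.

**Rule 3:** An RW is forked or terminated only by the node that holds it.

Their algorithms, DecAFork and DecAFork+, give each RW a unique identifier and let each node record when it last saw each identifier. They need a failure-free warm-up on a fixed graph, and their analysis assumes exponential return times. Later algorithms use only the time since the last visit of any RW [2], [3], and limits of such policies are studied in [4]. The algorithm of [3] is designed to prevent permanent extinction and blow-up, but it does not bring the population to a prescribed value.

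There is an apparent obstacle to doing so without identifiers. The rate of visits to a node reflects the *density* of the RWs. If half of a network crashes together with the RWs it holds, the rate in the other half can stay the same. This raises the question: *can nodes that know nothing about the size of the network regulate the number of RWs that they cannot tell apart?* We therefore add a fourth rule.

**Rule 4:** The RWs carry no identifiers or control data. A node observes only its degree, the round number, and how many RWs it holds.

*Contributions:* We answer the question affirmatively and determine the worst-case reaction time on regular networks up to logarithmic factors. AnonFork recovers the exact target from any history of failures, with no warm-up, no graph-dependent threshold and no assumption on return times (Theorem 1). Its overshoot after a burst of RW failures has an exponential tail, uniformly in the graph and in $Z_0$ (Theorem 2). Under Rule 4, every algorithm that stops acting at the target needs $\Omega(n^2Z_0^2\log n)$ rounds to react to certain failures (Theorem 3). Even with identifiers and arbitrary control data, $\Omega(n^2/Z_0)$ rounds are needed (Proposition 1).

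The closest work on estimation is by Benjamini and Kozma [5], who recover the number of walkers on an unknown graph from their returns to one vertex. Their result is asymptotic and concerns a fixed graph and a fixed set of walkers. Regulation needs a finite-time estimate, a local test of when it can be trusted, and protection against the actions of other nodes. Our statistic is the classical moment estimator for a binomial law with both parameters unknown [6]; the effect behind it is known in optics as antibunching [7]. Goldwasser et al. [8] also regulate a population through a variance, but their agents carry state and meet through random matchings. Collisions and intersections of RWs are used to estimate densities and graph sizes in [9], [10].

## II. System Model

*Failures:* Until the start of some round $t_0$, unknown to the nodes, an adversary may delete, add and move RWs and may change nodes and edges in any way. We require only that at least one RW remains. A new node takes its earlier counts to be zero.

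*Graph:* From round $t_0$ on, the network is a sequence of connected simple graphs on the same $n\ge2$ nodes, in which each node keeps its degree. The sequence does not depend on the random choices made from round $t_0$ on. A static graph is a special case.

The nodes share a lower bound $d_*\ge1$ on the degrees. We put
$$w_v=\deg(v)/d_*,\qquad V=\sum_v w_v,\qquad \pi_v=w_v/V .$$
The choice $d_*=1$ requires no knowledge and gives $V=2m$. If the network is known to be regular, each node takes $w_v=1$, and $V=n$. The nodes do not know $V$.

*Random Walks:* In round $t$, node $v$ reads the number $N_v(t)$ of RWs that it holds, and may fork or terminate some of them. Then each RW independently stays with probability $1/2$, and otherwise moves to a uniform neighbor. The population is $Z_t=\sum_vN_v(t)$, for $t\geq1$. The number of *visits* to $v$ in a set of rounds is the sum of $N_v(t)$ over that set.

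We use the objectives of [1] in a strong form.

- **Resilience:** The algorithm never terminates the last RW.
- **Stability:** After recovery, $Z_t=Z_0$ and no RW is forked or terminated.
- **Reaction:** Recovery takes place soon after $t_0$.

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## III. Main Results: AnonFork

### A. Counting by Missing Collisions

For $Z$ independent stationary RWs, $N_v$ is binomial. Hence
$$\mathbb E N_v=Z\pi_v,\qquad \mathbb E N_v-\frac{\mathbb E[N_v(N_v-1)]}{\mathbb E N_v}=\pi_v .$$
The second expression would vanish for Poisson counts. It is positive because an RW cannot collide with itself. Together, the two identities determine $Z$.

A *block* consists of $2L$ consecutive rounds. Summing over its last $L$ rounds, node $v$ computes
$$S=\sum_t N_v(t),\qquad Q=\sum_t N_v(t)(N_v(t)-1),$$
$$\hat\lambda=\frac{S}{w_vL},\qquad \hat p=\hat\lambda-\frac{Q}{w_vS},$$
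with $\hat p=0$ if $S=0$. These are estimates of $Z/V$ and $1/V$.

The node does not know how long a block must be. The key fact, Lemma 3, is that $\hat p$ is unlikely to exceed $1/V$ by much more than $L^{-1/2}$, *even before the RWs have mixed*. A value of $\hat p$ well above $L^{-1/2}$ thus certifies that $L$ is well above $V^2$, and then both estimates are accurate.

### B. AnonFork: Forking and Merging

The algorithm uses absolute constants $\beta$, $K_1$ and $K$, where $\beta$ is small, $K_1$ is large, and $K$ is large compared with $K_1$. In round $t$, let
$$\Lambda=\lceil\log_2 2t\rceil,\qquad R=1000\Lambda+1,\qquad h=KZ_0\Lambda .$$
A *scale* is a power of four $W\ge h^2$. It is *due* in round $t$ if $16W$ divides $t$. Its *window* consists of the rounds in $(t-W,t]$.

With $L=\lfloor W/(2R)\rfloor$, the last $2RL$ rounds of the window form $R$ blocks. Let $\bar\lambda$ and $\bar p$ be the medians of their estimates. The scale is *conclusive* at the node if
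$$\bar p\ge\theta:=h/\sqrt W .$$

> **AnonFork:** executed by node $v$ in round $t$
>
> 1. Suppose a merging phase opened in round $s$ is still open. Close it if, for some power of two $k\le t-s$ that divides $t$, the last $k$ rounds brought more than $K_1\Lambda w_v\sqrt k$ visits.
> 2. If some due scale is conclusive, take the smallest one and close any open phase. The *verdict* $\hat Z$ is the integer nearest to $\bar\lambda/\bar p$.
>    - If $\hat Z<Z_0$ and $N_v(t)<Z_0$, fork each RW present an independent $\mathrm{Bin}(Z_0-\hat Z,\beta/\hat Z)$ number of times.
>    - If $\hat Z>Z_0$, open a merging phase for rounds $t,\dots,t+\ell-1$, with
>    $$\ell=\lceil\bar\lambda^{-2}\rceil,\qquad \eta=\frac{\beta(\hat Z-Z_0)}{\hat Z\,\bar\lambda\,\ell}.$$
> 3. If a merging phase is open, order the RWs present, mark each pair independently with probability $\eta/w_v$, and terminate the later member of every marked pair.

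At a verdict, $\bar\lambda\ge\bar p\ge\theta$. Hence $\hat Z\ge1$, $\ell\le W$ and $\eta\le\beta$. Step 1 ends long phases left over from an earlier state of the network. A node stores $O(\log^2t)$ numbers.

**Theorem 1.** *AnonFork never terminates the last RW. There is an absolute constant $C_0$ such that the following holds for*
$$T=\left\lceil C_0V^2Z_0^2\log^3(t_0+VZ_0)\right\rceil .$$
*Given any history with $1\le Z_{t_0}\le(t_0+VZ_0)^{10}$, with probability at least $1-(t_0+T)^{-4}$, in every round $t\ge t_0+T$ we have $Z_t=Z_0$ and no RW is forked or terminated. For any $Z_{t_0}\ge1$, this holds almost surely from some round on.*

## IV. Analyzing AnonFork: Reaction and Overshoot

We first study RWs that move freely, and then the controlled system. The longer proofs are in the appendix. When the node $v$ is fixed, we write $w=w_v$ and $\pi=\pi_v$.

### A. On the Visits to a Node

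Let $P_{s,t}$ be the transition matrix from round $s$ to round $t$. The first lemma is a variant of bounds of Sauerwald and Zanetti [11]. We prove it in the appendix by the usual Nash-inequality method.

**Lemma 1.** *There is an absolute constant $A\geq1$ such that, for all nodes $x,v$ and all $t_0\le s\le t$,*
$$|P_{s,t}(x,v)-\pi|\le\kappa(t-s),\qquad \kappa(k):=\frac{Aw}{\sqrt{k+1}}\,e^{-k/(AV^2)}.$$

Put $G_k=\sum_{i<k}\kappa(i)\le Cw\min\{\sqrt k,V\}$. Let $\xi(t)$ indicate that a given RW is at $v$, and let $q(t)=\mathbb E\xi(t)$. Since $q(t)$ is an average of the values $P_{s,t}(x,v)$,
$$|\mathrm{Cov}(\xi(s),\xi(t))|=q(s)\,|P_{s,t}(v,v)-q(t)|\le2q(s)\kappa(t-s),\qquad s\le t. \tag{1}$$

**Lemma 2.** *Let $S$ count the visits to $v$ in $k$ consecutive rounds by independent RWs with arbitrary starting points.*

*(a) $\mathrm{Var}\,S\le4G_k\,\mathbb ES$. For one RW and $k\ge V^2$, we have $\mathbb E(S-\pi k)^2\le Cw^2k$.*

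*(b) For one RW, $\Pr(S\le\pi k/8)\le Ce^{-ck/V^2}$.*

*(c) For $u>0$, $\Pr\big(S\ge2\mathbb ES+2u(\pi k+G_k)\big)\le e^{-u}$.*

*Proof.* Part (a) follows from (1) and the bound $|\mathbb ES-\pi k|\le G_k$ for one RW.

For (b), cut time into stretches of $k'=\lceil CV^2\rceil$ rounds. By (a), each stretch contains at least $\pi k'/2$ visits with conditional probability at least $3/4$. A Chernoff bound finishes the proof.

For (c), we use Khas'minskii's argument. Let $\Gamma=\pi k+G_k$ and let $S_i$ count the visits of RW $i$. The Markov property gives $\mathbb ES_i^r\le r!\,\Gamma^{r-1}\mathbb ES_i$. Thus $\mathbb Ee^{S_i/(2\Gamma)}\le e^{\mathbb ES_i/\Gamma}$. Multiply over $i$ and apply Markov's inequality. ∎

### B. On the Accuracy of the Estimator

**Lemma 3.** *There is an absolute constant $K_0$ with the following property. Let $Z\ge1$ independent RWs have arbitrary positions in the first round of a block, and let $\epsilon=K_0\sqrt{\log(2L)/L}$. With probability at least $0.99$, both of the following hold.*

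*(a) $\hat p\le1/V+\epsilon$.*

*(b) If $L\ge K_0V^2\log(2ZL)$, then $|\hat p-1/V|\le\epsilon$ and $|\hat\lambda/Z-1/V|\le\epsilon$.*

The error does not depend on $Z$, because the first-order fluctuations of $S^2/L$ and $Q$ cancel. Part (a) needs no mixing, because variation of the mean count over time only adds collisions.

### C. A Bound on the Reaction Time

Lemma 3 does not apply to a block during which some node forks or terminates an RW. The proof of Theorem 1 must therefore rule out that wrong verdicts keep causing one another.

Let $W_*\asymp h^2V^2$ be the scale at which $\theta$ crosses $1/V$. An induction over scales shows that actions at scales below $W_*$ cannot sustain themselves. Actions at larger scales start only at multiples of $16W_*$ and soon end. The windows at scales $W_*$ and $4W_*$ are then undisturbed, and the expectation of $|Z_t-Z_0|$ contracts every $64W_*$ rounds.

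### D. Bounding the Overshoot

**Theorem 2.** *Let $T$ be as in Theorem 1, with $t_0\ge10T$. Suppose that the network satisfies the conditions of Section II already from round $t_0-T$ on. Suppose that the only failure from then on is the loss of some, but not all, RWs at the start of round $t_0$. Let $\mathcal H$ be the event that, throughout $[t_0-T,t_0)$, there are $Z_0$ RWs, no forks and no open phases. Then, for every integer $k\ge1$,*
$$\Pr\Big(\mathcal H\text{ and }\sup_{t\ge t_0}Z_t\ge Z_0+k\Big)\le C2^{-k}+t_0^{-4}.$$

## V. Bounding the Reaction Time from Below

Call an algorithm *count-based* if the action of a node depends only on its own past counts and degrees, the round number, its name and its private randomness. Memory and computation are unrestricted.

**Theorem 3.** *Let $Z_0\ge2$, let $r\ge CZ_0^4$ be even, and put $n=rZ_0+1$ and $d=r(Z_0-1)$. Consider a count-based algorithm and a round $t_0$ with the following property. On every sequence of connected $d$-regular graphs on $n$ nodes, with probability at least $1-n^{-4}$, there are $Z_0$ RWs and no forks or terminations from round $t_0$ on.*

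*Then there are a random such sequence and a failure in round $t_0+\lceil\log_2n\rceil$ such that:*

- *the failure removes one RW and $r$ nodes, and leaves a connected $d$-regular network;*
- *with probability at least $1/2$, no RW is forked or terminated in the next $c\,n^2Z_0^2\log n$ rounds.*

By Theorem 1, AnonFork satisfies the hypothesis. In this range of parameters, and for failure times polynomial in $n$, its reaction time is therefore optimal within a factor $O(\log^2n)$.

The next bound uses a dumbbell construction, as in lower bounds for leader election [12]. It allows identifiers, port numbers and arbitrary data on the RWs. It assumes only that nodes exchange information solely through the RWs.

**Proposition 1.** *Let $k\geq3$ and $T\le k(k-1)/(20Z_0)$. Suppose that, on each of two disjoint $k$-cliques, an algorithm keeps $Z_0$ RWs throughout $[t_0,t_0+T]$ with probability at least $0.9$. Then the cliques can be joined from round $t_0$ on into a connected regular network that has $2Z_0$ RWs throughout this interval with probability at least $0.7$.*

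*Proof.* In every round, choose a uniform edge in each clique and replace these two edges by two edges between the cliques, keeping the port numbers. The joined and the separate executions agree until an RW uses a rewired port. Each move of an RW in the separate execution does so with probability $1/(k(k-1))$. The required probability is thus at least $0.81-2Z_0T/(k(k-1))\ge0.7$. ∎

For constant $Z_0$, the worst-case recovery time on regular networks is hence $\tilde\Theta(n^2)$, with or without identifiers.

## VI. Conclusion

Indistinguishable RWs can be regulated to an exact number on a network of unknown size, using only local counts and a common round number. The guarantees concern recovery once failures pause, and they do not cover a node that keeps terminating RWs. It remains open whether the common round number can be dropped, and whether Theorem 3 extends to bounded degrees or to nodes that see the port through which each RW arrives.

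## Appendix

We prove Lemmas 1 and 3, and then Theorems 1, 2 and 3.

### Proof of Lemma 1

Use the inner product with weights $w_x$. A one-step transition matrix $P$ is self-adjoint with spectrum in $[0,1]$. Hence
$$\|g\|^2-\|Pg\|^2\ge\mathcal E(g):=\frac1{2d_*}\sum_{\{x,y\}\text{ edge}}(g(x)-g(y))^2 .$$
Let $g\neq0$ have weighted mean zero and maximum $M=g(x)$, and let $U=\{g>M/2\}$. We claim that
$$\mathcal E(g)\ge M^2/(40|U|).\tag{2}$$
If $|U|\le d_*/2$, then $x$ has at least $d_*/2$ neighbors outside $U$, so $\mathcal E(g)\ge M^2/16$.

Otherwise, take a shortest path from $x$ to the complement of $U$, of length $l$. Its first $l-1$ vertices have all their neighbors in $U$, and no vertex is adjacent to more than three of them. Thus $l\le1+3|U|/d_*\le5|U|/d_*$. Cauchy–Schwarz along the path gives (2).

Applying (2) to $g$ and to $-g$ yields $\mathcal E(g)\ge\|g\|^2/(40V^2)$.

Now let $g_k(y)=P_{s,s+k}(x,y)/w_y-1/V$ for any node $x$, and let $a_k=\|g_k\|^2$, so that $a_0\le1$. For this function, $a_k\le M$ and $|U|\le2/M$. Therefore
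$$a_{k+1}\le a_k-\max\{a_k^3/80,\ a_k/(40V^2)\}.$$
The first term gives $a_k\le(1+k/40)^{-1/2}$. Using the second term for the last half of the steps, we get $a_k\le C(k+1)^{-1/2}e^{-ck/V^2}$.

The same bound holds when the graphs are taken in reverse order. By reversibility, $P_{s,t}(x,v)/w_v-1/V$ is the inner product of two such functions. One is run forward from $x$ and the other backward from $v$, each up to the midpoint of $[s,t]$. Cauchy–Schwarz finishes the proof. ∎

### Proof of Lemma 3

Let $\xi_i\in\{0,1\}^L$ record the visits of RW $i$ in the observed rounds, and let $S_i$ be their number. Inner products and the norm $|\cdot|$ are Euclidean. Let $\Pi$ be the projection that subtracts the time average. Put
$$q_i=\mathbb E\xi_i,\quad u_i=\xi_i-q_i,\quad u=\sum_iu_i,\quad\mu=\sum_iq_i,\quad y=\Pi\mu,$$
$$\sigma=\mathbb ES,\qquad b=\sigma w/\sqrt L,\qquad g=\log(2L).$$
Because the first half of the block is discarded, $|q_i(t)-\pi|\le\kappa(L)$. We also have $\sum_{k<L}\kappa(k)^2\le Cw^2g$.

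Fix a large constant $C_1$. If $\sigma\le C_1w\sqrt{Lg}$, then (a) follows from $\hat p\le S/(wL)$ and Markov's inequality. For large $K_0$, this case is incompatible with the hypothesis of (b), which gives $\sigma\ge\pi L/2$.

We may thus assume $\sigma>C_1w\sqrt{Lg}$, that is, $b> C_1w^2\sqrt g$. By Lemma 2(a), $S\ge\sigma/2$ with probability at least $0.999$.

Since $Q=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$, we have the identity
$$wS\,(\hat p-1/V)=F-U,\tag{3}$$
where
$$F=\frac1L\sum_iS_i(S_i-\pi L),\qquad U=\sum_{i\ne j}\langle\xi_i,\Pi\xi_j\rangle .$$

*The term $F$.* We show that $\mathbb E|F|\le Cb$. If $L\le4A^2V^2$, then $\pi\le Cw/\sqrt L$, and Lemma 2(a) gives $\mathbb ES_i^2\le Cw\sqrt L\,\mathbb ES_i$. The claim follows.

Otherwise $\sigma\ge Z\pi L/2$ and $w\le\pi\sqrt L$. Lemma 2(a) gives
$$\mathbb E|S_i(S_i-\pi L)|\le Cw^2L+C\pi Lw\sqrt L\le C\pi Lw\sqrt L,$$
and the claim follows again.

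*The term $U$.* Write
$$U=|y|^2+2\langle u,y\rangle+U_2-\sum_i\langle q_i+2u_i,\Pi q_i\rangle,\qquad U_2=\sum_{i\ne j}\langle u_i,\Pi u_j\rangle .$$
The entries of $\Pi q_i$ are at most $2\kappa(L)$ in absolute value. So the sum over $i$ has expected absolute value at most $6\sigma\kappa(L)\le Cb$.

By (1) and $\mu_s\le\sigma/L+|y_s|$,
$$\mathbb E\langle u,y\rangle^2\le4\sum_{s\le t}\mu_s|y_s||y_t|\kappa(t-s)\le C\big(b|y|^2+w\sqrt g\,|y|^3\big).$$
The terms of $U_2$ that belong to distinct unordered pairs are uncorrelated. Using (1), Lemma 2(a) and $|\mu|^2=\sigma^2/L+|y|^2$, we get
$$\begin{aligned}\mathbb EU_2^2&\le4\sum_{i\ne j}\Big(\mathbb E\langle u_i,u_j\rangle^2+\frac{\mathrm{Var}\,S_i\;\mathrm{Var}\,S_j}{L^2}\Big)\\&\le Cw^2g|\mu|^2+Cb^2\le Cg\big(b^2+w^2|y|^2\big).\end{aligned}$$

By Markov's inequality, with probability at least $0.995$ we have $|F|\le Cb$ and
$$\big|U-|y|^2\big|\le C\Big(b\sqrt g+\sqrt b\,|y|+(w\sqrt g)^{1/2}|y|^{3/2}+w\sqrt g\,|y|\Big)\le|y|^2+Cb\sqrt g .$$
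The last step uses Young's inequality and $w^2g\le b\sqrt g$. Substituting into (3), with $S\ge\sigma/2$, gives
$$-C\sqrt{g/L}-\frac{4|y|^2}{w\sigma}\le\hat p-\frac1V\le C\sqrt{g/L}.$$
This proves (a).

Under the hypothesis of (b), $|y|^2\le LZ^2\kappa(L)^2\le w^2\le b$, which gives the bound on $\hat p$. Finally, $\mathbb E|S-Z\pi L|\le CZw\sqrt L$ by Lemma 2(a). So the bound on $\hat\lambda$ holds with probability at least $0.999$. ∎

### Proof of Theorem 1

A node never terminates the first RW in its order. This proves resilience.

For the analysis, label the RWs, give forked RWs new and larger labels, and let nodes order RWs by label. This does not change the law of the counts. The RW with the smallest label is never terminated.

Give each label independent randomness for its moves and forks. Give each pair of labels an independent uniform variable in each round, used for marking. The *free continuation* from a round uses the same moves, but has no forks, terminations or failures.

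A block is *accurate* at $v$ if the free continuation from its first round satisfies the conclusions of Lemma 3. A block or window is *clean* if no fork, termination or failure occurs anywhere between its first and last count.

Put $t_1=t_0+\lceil2T/3\rceil$ and $J=[t_1,2t_1]$, so that $t_0+T\le1.5\,t_1$. Write $\Lambda$ and $h$ for the values in round $t_1$. For large $C_0$, these parameters grow by less than one percent on $J$. At most $nZ_0^2$ RWs are created per round, so $Z_s\le t^{11}$ whenever $t_0\le s\le t$ and $t\ge t_1$.

Let $W_*$ be the least power of four with $h/\sqrt{W_*}\le1.1/V$, and let $B=16W_*$. Let $k_0$ be the least power of two above $(16K_1\Lambda V)^2$. For large $K$, we have $2k_0\le W_*$.

**Step 1: Bad events.** Consider the following events.

- **(E1)** In some round $t\ge t_1$, at some node, a window that starts after $t_0$ has at least $R/10$ inaccurate blocks.
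- **(E2)** In some interval of $k_0$ rounds in $J$, the RW with the smallest label visits some node $v$ at most $2K_1\Lambda w_v\sqrt{k_0}$ times.
- **(E3)** For some multiple $s\in J$ of $B$, let $Z=Z_{s-B/2}$. The free continuation from $s-B/2$ makes more than $K_1\Lambda w_v\sqrt k$ visits to some node $v$ in some interval of $k\le2(V/Z)^2$ rounds inside $(s,s+W_*]$.

Given the past, a block is accurate with probability at least $0.99$. By Hoeffding's inequality, each instance of (E1) has probability at most $t^{-16}$. By Lemma 2(b), each instance of (E2) has probability at most $t_1^{-16}$.

For the free continuation from $s-B/2$, Lemma 1 gives
$$\pi_v/2\le\Pr(\text{a given RW is at }v\text{ in round }t)\le2\pi_v,\qquad t\ge s.\tag{4}$$
In (E3), both $\mathbb ES$ and $\pi k+G_k$ are therefore at most $Cw\sqrt k$. By Lemma 2(c), each instance has probability at most $t_1^{-16}$ if $K_1$ is large.

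A union bound shows that some bad event occurs with probability at most $t_1^{-10}$. In Steps 2–4 we assume that none does. Each deduction about a round uses only instances that are determined by that round.

**Step 2: Clean windows.** Since $L\ge W/(4R)$, the error in Lemma 3 satisfies $\epsilon\le C\Lambda/\sqrt W\le\theta/(120Z_0)$ for large $K$. The hypothesis of Lemma 3(b) holds for $W\in\{W_*,4W_*\}$. Consider a clean window with $Z$ RWs that ends in $J$.

- If $W<W_*$, then $\theta>1.1/V$, so the window is not conclusive.
- If $W\in\{W_*,4W_*\}$, then $\theta\le1.2/V$. So $V\bar p$ and $V\bar\lambda/Z$ are within $1/(100Z_0)$ of $1$.
- If $W=4W_*$, then $\theta\le0.6/V$, so the window is conclusive.

At the two scales $W_*$ and $4W_*$, it follows that $|\bar\lambda/\bar p-Z|\le Z/(40Z_0)$. Thus
$$\hat Z=Z\ \text{ if }Z<20Z_0,\qquad \frac{\hat Z}{Z},\ \frac{\hat Z-Z_0}{Z-Z_0}\in[0.9,1.1]\ \text{ if }Z>Z_0 .\tag{5}$$

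**Step 3: Wrong verdicts die out.** Regard a decision to fork as a phase of one round. A phase has the scale of the verdict that opened it, except that phases opened before $t_1$ are assigned scale $\infty$.

*Claim. Let $W\le W_*$ be a power of four, and let $[a,b]\subseteq J$. If no phase of scale at least $W$ is open during $[a,b]$, then no phase at all is open during $[a+W,b]$.*

This is trivial for $W=1$. Assume it for some $W<W_*$, and suppose that no phase of scale at least $4W$ is open during $[a,b]$.

Let $t\in[a+2W,b]$ be a multiple of $16W$. Phases of scale $W$ start at such multiples and last at most $W$ rounds, so none is open during $[t-2W,t-1]$. By the induction hypothesis, no phase is open during $[t-W,t-1]$. The window of scale $W$ at $t$ is therefore clean, and not conclusive.

It follows that no phase of scale at least $W$ is open during $[a+3W,b]$. A second use of the induction hypothesis proves the claim for $4W$.

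Since (E2) does not occur, the closing rule ends every phase within $2k_0\le W_*$ rounds of its opening or of $t_1$, whichever is later. Phases of finite scale at least $W_*$ open only at multiples of $B$.

Call a multiple $s$ of $B$ in $[t_1+B,2t_1-B]$ a *decision round*. The claim, applied with $W=W_*$ on $[s-B+W_*+1,s-1]$, shows that no phase is open during $[s-13W_*,s-1]$. All windows of scale at most $4W_*$ at $s$ are thus clean.

Hence every verdict at $s$ has scale $W_*$ or $4W_*$, and satisfies (5) with $Z=Z_s=Z_{s-B/2}$. Larger scales are never used, because whenever one is due, so is $4W_*$. If $4B$ divides $s$, then every node has a verdict, and we call $s$ *full*.

**Step 4: Between decision rounds.** Let $s$ be a decision round and $\lambda=Z_s/V$. We show that there is no verdict in $(s,s+B)$.

Suppose the first one occurs in round $t$, at a scale $W<W_*$. Since $16W$ divides both $s$ and $t$, its window starts after $s+15W$. The window cannot be clean, so it meets a merging phase opened at $s$. This forces $Z_s>Z_0$ and $15W\le t-W-s<2\lambda^{-2}$. In particular, the window lies in $(s,s+W_*]$.

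No RW has been forked since $s-B/2$. As (E3) does not occur, the window contains at most $K_1\Lambda w\sqrt W$ visits. But a conclusive window contains at least $RLw\theta/2\ge hw\sqrt W/8$ visits. This is a contradiction for $K>8K_1$.

The same bound on visits shows that no merging phase opened at $s$ is closed early.

**Step 5: Contraction.** Fix a decision round $s$ and condition on the history up to the count in round $s-B/2$. Let $Z=Z_{s-B/2}$ and $j=|Z-Z_0|$. Let $M$ be the number of RWs created or terminated in $[s,s+B/2)$. If $j=0$ and no bad event occurs, then $M=0$.

For $j\ge1$, we construct nonnegative integer variables $Y^-\le Y^+$ and $D$ with
$$\mathbb EY^-\ge c\beta j,\qquad\mathbb ED\le C\beta^2j,\qquad\mathbb E[Y^+(Y^+-1)]\le C\beta^2j^2,\tag{6}$$
where $c$ and $C$ do not depend on $\beta$. In the absence of bad events, they will satisfy $M\le Y^+$, and also $M\ge Y^--D$ if $s$ is full.

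*Deficit.* If $Z<Z_0$, let $Y^+=Y^-\sim\mathrm{Bin}(Zj,\beta/Z)$ be the number of forks that would occur if every node had the verdict $Z$. Put $D=0$.

*Surplus.* If $Z>Z_0$, put $\lambda=Z/V$, $\ell_0=\lceil\lambda^{-2}\rceil$ and $\eta_0=\beta j/(Z\lambda\ell_0)$. By Step 2, every phase opened at $s$ has
$$\ell_0/2\le\ell\le2\ell_0,\qquad\eta_0/3\le\eta\le3\eta_0 .$$

An *encounter* consists of a pair of RWs of the free continuation and a round in $[s,s+2\ell_0)$, such that both RWs are at the same node $v$ and their uniform variable is at most $3\eta_0/w_v$. Let $Y^+$ count the encounters. Define $Y^-$ in the same way, with $\lceil\ell_0/2\rceil$ rounds and threshold $\eta_0/(3w_v)$. Let $D$ count the ordered pairs of distinct encounters that share an RW.

Every termination comes from an encounter, so $M\le Y^+$. If $s$ is full, an encounter counted by $Y^-$ that shares no RW with another encounter causes its own termination. So $M\ge Y^--D$.

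By (4), both $\mathbb EY^+$ and $\mathbb EY^-$ are within constant factors of $Z^2\ell_0\eta_0/V=\beta j$. Given one encounter, Lemma 1 bounds the expected number of later encounters of the same pair by
$$3\eta_0\sum_{k=1}^{2\ell_0}\Big(\frac1V+\frac A{\sqrt k}\Big)\le\frac{C\beta j}{Z},$$
where we used $\lambda\sqrt{\ell_0}\ge1$. By independence and (4), the expected number of simultaneous or later encounters of one of the two RWs with a third is at most $CZ\ell_0\eta_0/V= C\beta j/Z$.

Since $j\le Z$, this gives $\mathbb ED\le C\beta^2j$. Encounters of disjoint pairs are independent, so $\mathbb E[Y^+(Y^+-1)]\le(\mathbb EY^+)^2+\mathbb ED$. This proves (6).

For integers $M\ge0$ and $j\ge1$, we have $|j-M|\le j-M+M(M-1)/j$. In the absence of bad events, it follows that
$$|Z_{s+B/2}-Z_0|\le j-(Y^--D)\,\mathbf 1\{s\text{ is full}\}+\frac{Y^+(Y^+-1)}j .$$
The right side is nonnegative for every outcome, by the same inequality applied to $Y^-$.

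Let $X_s=|Z_{s-B/2}-Z_0|$ if no bad event has been determined by round $s-B/2$, and let $X_s=0$ otherwise. By (6),
$$\mathbb E[X_{s+B}\mid\text{history up to }s-B/2]\le\big(1-c\beta\,\mathbf 1\{s\text{ is full}\}+C\beta^2\big)X_s .\tag{7}$$
Every fourth decision round is full. For small $\beta$, the expectation therefore falls by a constant factor over four decision rounds. After $O(\Lambda)$ decision rounds it is below $t_1^{-10}$.

These take $O(\Lambda B)=O(V^2Z_0^2\Lambda^3)$ rounds, which is less than $T/4$ for large $C_0$. So, except with probability $2t_1^{-10}\le(t_0+T)^{-4}$, no bad event occurs, and there are $Z_0$ RWs and no open phases throughout $[t_0+T,\,1.75\,t_1]$.

**Step 6: Stability.** On this event, suppose that $t>1.75\,t_1$ is the first later round with a verdict other than $Z_0$. Define $W_*(t)$ using the value of $h$ in round $t$. Then $4W_*(t)\le CV^2Z_0^2\log^2t\le t/8$.

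All windows at $t$ of scale at most $4W_*(t)$ therefore start after $1.5\,t_1$ and are clean. Step 2, applied with $W_*(t)$, shows that every verdict at $t$ equals $Z_0$. This is a contradiction.

Finally, $Z_t\le Z_{t_0}+nZ_0^2t$, so the hypothesis on the population holds at every sufficiently late starting round. Letting that round tend to infinity gives the almost sure statement. ∎

### Proof of Theorem 2

We use the preceding proof with $t_1=t_0-T$. We take (E1) over windows that start after $t_1$, and (E2) and (E3) over intervals and free continuations that start after $t_0$. Let $s_0$ be the first multiple of $B$ with $s_0\ge t_0$, and let $Z=Z_{t_0}$. Assume that $\mathcal H$ holds and no bad event occurs.

Until the first action after the failure, a window of scale at most $4W_*$ has at most one block that is not clean. More than half of its blocks are thus clean and accurate, each for a population of $Z$ or $Z_0$. So there is no verdict in $[t_0,s_0)$, and every verdict at $s_0$ lies in $[Z,Z_0]$.

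The number of forks at $s_0$ is therefore dominated by $\mathrm{Bin}(Zj,\beta/Z)$, where $j=Z_0-Z$. The windows due in $(s_0,s_0+B)$ are clean and not conclusive. From $s_0+B$ on, Steps 3–6 apply unchanged.

The population grows only at multiples of $B$ with a deficit. From a deficit $j$, it reaches $Z_0+k$ or more in that round with probability at most
$$\frac{(\beta j)^{j+k}}{(j+k)!}\le(e\beta)^{j+k}\le2^{-j-k}.$$
Apply (7) from the first decision round $s\geq s_0+B$ with $X_s=j$. The expected sum of $X_s$ from that round on is at most $Cj$. Hence the expected number of decision rounds with $X_s=j$ is at most $Cj$.

The probability of reaching $Z_0+k$ is thus at most $\sum_{j\geq1}(Cj+1)2^{-j-k}\le C2^{-k}$, plus the exceptional probability $2t_1^{-10}\le t_0^{-4}$. ∎

### Proof of Theorem 3

Write $Z=Z_0$ and
$$\rho=\frac1{2r},\qquad\gamma=\frac1{Z(Z-1)},\qquad a=\frac\rho Z=\frac1{2(n-1)},\qquad a'=\frac\rho{Z-1}=\frac1{2d}.$$
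Then $\rho$ is small and $\rho\le\gamma^2$. Let $t_1=t_0+\lceil\log_2n\rceil$ and $T=\lceil cn^2Z^2\log n\rceil\le n^3$.

*Two scenarios.* In scenario A, the graph in each round is an independent uniform relabeling of a fixed connected $d$-regular graph, for example a circulant graph.

Scenario B agrees with A until just before the moves of round $t_1$. Then one RW and $r$ empty nodes are removed, and the remaining $d+1$ nodes form a complete graph.

Let $\mathcal H$ be the event that there are $Z$ RWs and no actions in $[t_0,t_1]$. In both scenarios, suppress all actions after $t_1$. Let $E_v$ be the event that node $v$ attempts an action in $(t_1,t_1+T]$. The true and the suppressed executions agree until the first attempt, so $\Pr_A(\mathcal H\cap E_v)\le n^{-4}$.

Given the graphs in A, an RW moving freely from round $t_0$ is at a given node in a round $t\ge t_1$ with probability at most $1/n+1/d\le4/n$. Hence the probability that $\mathcal H$ holds and some node holds more than 20 RWs during $[t_1,t_1+T]$ is at most $(T+1)n(4Z/n)^{20}\le n^{-4}$.

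Fix a history in $\mathcal H$ and a surviving node $v$. Reveal to $v$, in each round, how many of its RWs stay and how many arrive. If it holds $k$ RWs, the number that stay is $\mathrm{Bin}(k,1/2)$ in both scenarios, independently of the arrivals.

Modify A as follows: once some node holds more than 20 RWs, all further arrival counts at $v$ are drawn from $\mathrm{Bin}(Z-k,a)$. Call the resulting observation process $A^\circ$. Averaged over histories, $\Pr_{A^\circ}(\mathcal H\cap E_v)\le2n^{-4}$.

*One round.* Let $I$ be the number of arrivals. Let $P(j)$ and $P'(j)$ be its laws in $A^\circ$ and B, given the past observations. Put
$$b_j=\binom{Z-k}ja^j,\qquad b'_j=\binom{Z-1-k}j(a')^j .$$
First condition on a configuration of A with at most 20 RWs per node. A set of $j$ RWs on $u$ distinct nodes other than $v$ arrives with probability
$$(a')^j\prod_{i<u}\frac{d-i}{n-1-i}\ \in\ \Big[(1-C\rho)a^j,\ \Big(1+\frac{C(j-u)}Z\Big)a^j\Big].$$
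The average of $j-u$ over all such sets is at most $Cj(j-1)/Z$.

The binomial moments $s_j=\mathbb E\binom Ij$ also satisfy $s_1=b_1$ and $(j+1)s_{j+1}\le2\rho s_j$. The Bonferroni inequalities now give
$$(1-C\rho)b_j\le P(j)\le\big(1+C\gamma j(j-1)\big)b_j\quad(j\ge1),\qquad P(0)=1-b_1+O(\rho^2).$$
These bounds also hold for $\mathrm{Bin}(Z-k,a)$, and they are preserved by averaging over configurations. So they hold given any past observations.

In B, the number of arrivals is $\mathrm{Bin}(Z-1-k,a')$. Thus $(1-C\rho)b_j'\le P'(j)\le b'_j$ for $j\ge1$, and $P'(0)=1-b_1'+O(\rho^2)$.

Moreover $b_1-b_1'=k\rho\gamma$. Since $Z\le(i+1)(Z-i)$ for $0\le i<Z$,
$$1\ge\frac{b'_j}{b_j}=\prod_{i=k}^{k+j-1}\Big(1-\frac{i}{(Z-1)(Z-i)}\Big)\ge1-\gamma j(k+j)^2\,\mathbf 1\{k+j\ge2\}.$$
The likelihood ratio $\psi=P'/P$ therefore satisfies $\psi\le1+C\rho$ and
$$|\psi(0)-1|\le C(k\rho\gamma+\rho^2),\qquad|\psi(j)-1|\le C\rho+C\gamma j(k+j)^2\,\mathbf 1\{k+j\ge2\}\quad(j\geq1).$$
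Using $P(j)\le C\rho^j/j!$ and $\rho\le\gamma^2$, we obtain
$$\mathbb E_B\psi=1+\sum_jP(j)(\psi(j)-1)^2\le1+C\gamma^2\rho(\rho+k^4).\tag{8}$$

*Many rounds.* Let $\varphi(k)=\sum_{i=1}^4\binom ki$, which is of order $k^4$. Let $k'$ be the next count at $v$. Vandermonde's identity gives
$$\mathbb E_B\varphi(k')\le\frac{\varphi(k)/2+\rho}{1-\rho},\qquad\text{so}\qquad\mathbb E_B[\psi\,\varphi(k')]\le0.6\,\varphi(k)+2\rho .$$
Put $\Phi=1+C_2\gamma^2\rho\,\varphi$ for a large constant $C_2$. Then $1\le\Phi\le C$ on $[0,Z]$, and (8) yields
$$\mathbb E_B[\psi\,\Phi(k')\mid\text{past}]\le(1+C\gamma^2\rho^2)\,\Phi(k).$$
In the first step, $v$ may have lost one of its own RWs. The likelihood ratio of that step is still bounded by a constant: at most $2$ for the RWs that stay, and at most $e(1+C\rho)$ for the arrivals.

We have $\gamma\rho=1/(2(n-1)(Z-1))$. For small $c$, the likelihood ratio $\Psi$ of all $T$ steps therefore satisfies
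$$\mathbb E_{A^\circ}\Psi^2=\mathbb E_B\Psi\le Ce^{CT\gamma^2\rho^2}\le Cn .$$
By Cauchy–Schwarz, also over the history and the node's private randomness,
$$\Pr\nolimits_B(\mathcal H\cap E_v)\le\big(Cn\cdot2n^{-4}\big)^{1/2}.$$
Summing over the nodes, some node acts in $(t_1,t_1+T]$ with probability at most $n^{-4}+Cn^{-1/2}<1/2$. ∎
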